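# The Exact Denoising Limit of Deep Identity-Value Attention with Unlabeled Gaussian Context

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention can use an unlabeled context to raise the signal-to-noise ratio (SNR) of a token. Recent work studies an attention-only transformer with identity value matrices on a two-class Gaussian mixture whose noise is orthogonal to the signal. It shows that trained layers average within classes and nearly double the SNR. We determine the largest total SNR gain of this model over all depths and all query-key weights. Consider $N$ tokens in dimension $d$, with $N,d\to\infty$, $N/d\to\gamma$ and $\log N=o(d)$. For $\gamma<2$ the optimal gain is asymptotically $(2/N-1/d)^{-1/2}$, whereas within-class averaging gives $\sqrt{N/2}$. For $\gamma>2$ every prescribed gain is achievable. These gains are attained, with high probability and with the correct label, by weights that do not depend on the input. The construction has finite depth, but we do not bound that depth or claim that training finds the weights.

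## 1 Introduction

Successful transformers are deep. One explanation is that each attention layer removes some noise from the token representations. This raises a basic question: how much noise can attention remove if depth is no constraint?

Several works analyze particular denoising mechanisms. Wang et al. (2025) obtain geometric SNR growth with subspace attention. Smart et al. (2026) interpret deep attention as an empirical Bayes procedure. Anonymous (2027) considers classification with an unlabeled context, using a transformer whose layers contain only a query-key matrix. For $d\gtrsim N^2$ and logarithmic depth, they show that gradient descent produces layers that average within classes, each nearly doubling the SNR. These results do not identify the best that other weights could do.

We settle this question for the model of Anonymous (2027), when $N,d\to\infty$, $N/d\to\gamma$ and $\log N=o(d)$. Our contributions are the following.

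- We bound the SNR gain, for all depths and weights, by random variables whose exact laws we compute. For $\gamma<2$ the bound is asymptotically $(2/N-1/d)^{-1/2}$.
- We construct input-independent weights that attain this bound asymptotically and preserve the label. Within-class averaging is therefore asymptotically optimal exactly when $\gamma=0$.
- We prove a sharp transition at $N=2d$. For $\gamma>2$, sufficiently deep networks achieve any prescribed gain, however large it is compared with $N$ and $d$.

The construction is the main part of the paper. It shows that a single attention head, without value matrices, MLPs or positional encodings, can read its context and act on the solution of an optimization problem about it.

Appendix B discusses further related work.

## 2 Problem Setting

We use the data and architecture of Anonymous (2027).

**Definition 2.1.** *Fix $\boldsymbol\mu\in\mathbb R^d\setminus\{0\}$ and $\sigma_{\rm noise}>0$, and let $\boldsymbol\Pi$ be the orthogonal projection onto $\boldsymbol\mu^\perp$. The tokens are*
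$$\mathbf x_i=y_i\boldsymbol\mu+\boldsymbol\xi_i,\qquad i\in[N],$$
*where the uniform signs $y_i$ and the vectors $\boldsymbol\xi_i\sim\mathcal N(0,\sigma_{\rm noise}^2\boldsymbol\Pi)$ are all independent. The last token is the query.*

**Deep transformer model.** Starting from $\mathbf H_0=\mathbf X=[\mathbf x_1,\dots,\mathbf x_N]$, the layers are
$$\mathbf H_{l+1}=\mathbf H_l+\mathbf H_l\,\mathrm{Softmax}(\mathbf H_l^\top\mathbf W_l\mathbf H_l),\tag{2.1}$$
with column-wise softmax and arbitrary $\mathbf W_l\in\mathbb R^{d\times d}$. The labels are not part of the input.

**SNR gain.** Let $\mathrm{SNR}_0=\|\boldsymbol\mu\|/(\sigma_{\rm noise}\sqrt d)$. The gain of the $i$-th column of $\mathbf H_l$ is
$$G_{l,i}=\frac1{\mathrm{SNR}_0}\cdot\frac{y_i\langle\mathbf h_{l,i},\boldsymbol\mu/\|\boldsymbol\mu\|\rangle}{\|\boldsymbol\Pi\mathbf h_{l,i}\|},$$
with $0/0=0$. The SNR of Anonymous (2027) is $|G_{l,i}|\,\mathrm{SNR}_0$. We keep the sign so that a network gets no credit for sending both classes to the same point.

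## 3 Main Results

We first give the upper bound and then show that it is attained. The asymptotic statements use the following condition.

**Condition 3.1.** *$N,d\to\infty$, with $N/d\to\gamma\in[0,\infty]$ and $\log N=o(d)$.*

**Upper bound on the gain.**

**Theorem 3.2.** *Let $N\ge1$ and $d\ge2$. There are functions $R_+,R_-$ of $\mathbf X$ such that*
$$|G_{l,i}|\le\sqrt d\,\max\{R_+,R_-\}$$
*for all $l$, all $i$ and all weights, including weights chosen after seeing $\mathbf X$. Each of $R_+^2,R_-^2$ has the law of*
$$K/\chi^2_{d-K},\qquad K\sim\mathrm{Binomial}(N,1/2).$$
*Here the denominator is conditionally chi-squared given $K$, and the ratio is $+\infty$ when $K\ge d$. In particular, under Condition 3.1 with $\gamma<2$, with probability $1-o(1)$,*
$$\sup_{l,\,i,\,\text{weights}}|G_{l,i}|\le(1+o(1))\Big(\frac2N-\frac1d\Big)^{-1/2}.$$

In the regime $d\gtrsim N^2$ of Anonymous (2027), the bound is $(1+o(1))\sqrt{N/2}$. Near-doubling can then last for at most $(\frac12+o(1))\log_2N$ layers, which restricts the constant in their assumption $L=\Theta(\log N)$.

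The proof uses only that hidden tokens are nonnegative combinations of input tokens. The best combination solves a convex program involving the whole input, so it is not evident that fixed weights can approach it.

**Attaining the bound.**

**Theorem 3.3.** *Assume Condition 3.1, and let $T_d$ be any positive sequence. There are a finite depth $L$ and deterministic weights $\mathbf W_0,\dots,\mathbf W_{L-1}$, depending on $\boldsymbol\mu,\sigma_{\rm noise},N,d,T_d$, with the following property. With probability $1-o(1)$, the query and all but $o(N)$ of the other tokens satisfy*

- *$G_{L,i}\ge(1-o(1))\,(2/N-1/d)^{-1/2}$, if $\gamma<2$;*
- *$G_{L,i}\ge c_d\sqrt N$ for some $c_d\to\infty$, if $\gamma=2$;*
- *$G_{L,i}\ge T_d$, if $\gamma>2$.*

For $\gamma<2$, the optimum exceeds within-class averaging by the factor $(1-\gamma/2)^{-1/2}$. The improvement comes from weighting tokens so that their noise vectors cancel, and it uses tokens of both classes. Indeed, for $\gamma<4$ a single class has, with high probability, no noiseless convex combination (Wendel, 1962).

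The weights depend on $\boldsymbol\mu$, as the trained weights of Anonymous (2027) do. Gains beyond $\sqrt N$ therefore do not conflict with lower bounds for estimating $\boldsymbol\mu$. The identity value matrix is essential to the question, since the value matrix $\boldsymbol\mu\boldsymbol\mu^\top$ would amplify the signal directly.

The closest expressivity results allow general value matrices (Hu et al., 2025; Marcotte & Bruna, 2026). The controllability argument of Marcotte & Bruna uses updates that can be reversed in sign. In (2.1), after rescaling, the convex hull of the tokens can only shrink. Our network has to examine the context while leaving that hull almost intact.

## 4 Proof Sketch

Theorem 3.2 follows from a sign-symmetry argument in Appendix C. Theorem 3.3 is proved in Appendices D and E, in three parts.

Part 1. **Reading the context.** Nearly orthogonal tokens can be held in place by making them attend to themselves. We merge $o(N)$ unusual tokens into stationary *anchors* and moving *probes*. A probe tests whether some token lies beyond a given hyperplane, and its position records whether a list of tests has been passed. Finitely many lists locate the remaining tokens to any accuracy.

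Part 2. **Writing attention weights.** A probe placed near a token pulls it by a tiny amount. Because the signal coordinate is exactly $\pm1$, a large query-key weight can amplify this change into a bias on the token's attention logit. Fixed weights can thus simulate input-dependent attention within a class.

Part 3. **Cancelling the noise.** We move four small groups of tokens to the class-wise parts of two nearly optimal combinations, one for each label. A Gaussian comparison inequality gives their SNR. The remaining tokens are then collapsed onto these two combinations.

## 5 Conclusion

Under Condition 3.1, the optimal gain of model (2.1) is asymptotically $(2/N-1/d)^{-1/2}$ for $\gamma<2$, and is unlimited for $\gamma>2$. Our construction uses compactness and gives no explicit bound on depth or weight norms. It remains open whether polynomial depth suffices, and whether gradient descent can learn to cancel noise in this way.

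## References

A. Alcalde, B. Geshkovski, and D. Ruiz-Balet. Attention's forward pass and Frank-Wolfe. *ICML*, 2026. arXiv:2508.09628.

Anonymous. Towards understanding how deep transformers perform classification with unlabeled context. Submitted to *ICLR*, 2027.

D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.*, 1989.

T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 1965.

D. L. Donoho and J. Tanner. Counting the faces of randomly-projected hypercubes and orthants, with applications. *Discrete Comput. Geom.*, 2010.

T. Godland, Z. Kabluchko, and C. Thäle. Random cones in high dimensions I: Donoho-Tanner and Cover-Efron cones. arXiv:2012.06189, 2020.

Q. Han. Noisy linear inverse problems under convex constraints: Exact risk asymptotics in high dimensions. arXiv:2201.08435, 2022.

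J. Y.-C. Hu, H. Liu, H.-Y. Chen, W. Wu, and H. Liu. Universal approximation with softmax attention. arXiv:2504.15956, 2025.

S. Marcotte and J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.

M. Smart, S. Ganguly, N. Metya, A. V. Morozov, and A. M. Sengupta. Attention as in-context empirical Bayes: A two-stage view via particle dynamics. arXiv:2605.29351, 2026.

C. Thrampoulidis, S. Oymak, and B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837, 2014.

P. Wang, Y. Lu, Y. Yu, D. Pai, Q. Qu, and Y. Ma. Attention-only transformers via unrolled subspace denoising. *ICML*, 2025.

J. G. Wendel. A problem in geometric probability. *Math. Scand.*, 1962.

## A Notation

An invertible linear change of token coordinates can be absorbed into the weights. We may therefore take $\mathbf x_i=(y_i,\xi_i)$ with $\xi_i\sim\mathcal N(0,I_{d-1})$. The gain of a vector $(s,\xi)$ with label $y$ is then $\sqrt d\,ys/\|\xi\|$. We write $e_0=(1,0)$ and $\Xi=[\xi_1,\dots,\xi_N]$.

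We also divide the tokens of layer $l$ by $2^l$. A layer is then given by an arbitrary bilinear *score* $S$ and acts by
$$z_i\mapsto\frac12z_i+\frac12\sum_j\frac{e^{S(z_i,z_j)}}{\sum_ke^{S(z_i,z_k)}}\,z_j .$$
In a score $S(z,z')$, primed coordinates belong to the key. Layers commute with permutations of the tokens and with negation of all tokens.

## B Related Work

**Attention dynamics.** Alcalde et al. (2026) study attention with scalar value matrices. They show that the convex hull shrinks, and that high-dimensional Gaussian tokens are stationary under hardmax attention with well-conditioned positive definite scores. We use both observations. Reading a large input through a fixed sequence of tests with constant memory is the idea behind bounded-width branching programs (Barrington, 1989).

**Random cones.** The threshold $N=2d$ and the sign-symmetry method go back to Wendel (1962) and Cover (1965). Related binomial formulas appear in Donoho & Tanner (2010) and Godland et al. (2020). The ratio $(N/2)/(d-N/2)$ also occurs as a risk of nonnegative least squares (Han, 2022). Theorem 3.2 adapts this classical geometry. The main new step is that a fixed attention network attains the resulting bound.

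## C Proof of Theorem 3.2

Every hidden token lies in the cone $\mathcal C=\{\mathbf X\beta:\beta\ge0\}$. The bound therefore holds with
$$R_\pm=\sup_{\beta\ge0}\frac{\pm y^\top\beta}{\|\Xi\beta\|}.$$
By symmetry it suffices to treat $R_+$. If $q$ is the projection of $e_0$ onto $\mathcal C$, then $R_+^2=\|q\|^2/(1-\|q\|^2)$.

For $J\subset[N]$ with $|J|=k<d$, let $q_J$ be the projection of $e_0$ onto $\mathrm{span}\{\mathbf x_j:j\in J\}$. Put $V_J=y_J^\top(\Xi_J^\top\Xi_J)^{-1}y_J$, with $V_\emptyset=0$. By the Sherman–Morrison formula, $q_J$ has coefficient vector $(\Xi_J^\top\Xi_J)^{-1}y_J/(1+V_J)$, and $\|q_J\|^2=V_J/(1+V_J)$.

Let $E_J$ be the event that these $k$ coefficients are positive and that $\langle e_0-q_J,\mathbf x_j\rangle<0$ for all $j\notin J$. Almost surely none of these $N$ numbers is zero.

On $E_J$, the optimality conditions give $q=q_J$ and $J=\{j:\mathbf x_j\perp e_0-q\}$. Conversely, suppose $q\ne e_0$, and write $q$ as a positive combination of linearly independent tokens. These tokens are orthogonal to $e_0-q$, so their index set has $|J|<d$ and $E_J$ holds. Up to a null set, the events $E_J$ thus partition $\{R_+<\infty\}$, and $R_+^2=V_J$ on $E_J$.

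Changing the signs of individual tokens preserves their joint law and preserves $q_J$. Exactly one of the $2^N$ sign patterns produces $E_J$. Hence, for every Borel set $B$,
$$\mathbb P(E_J,\ V_J\in B)=2^{-N}\,\mathbb P(V_J\in B).$$
Now rotate $y_J$ to a multiple of the first coordinate vector. This shows that $k/V_J$ is distributed as the squared distance of a standard Gaussian vector in $\mathbb R^{d-1}$ from the span of $k-1$ others, which is $\chi^2_{d-k}$. Summing over $J$ gives the stated law. For $\gamma<2$, the law of large numbers gives $dR_\pm^2=(1+o_{\mathbb P}(1))\,dN/(2d-N)$. □

## D Proof of Theorem 3.3

We state four lemmas and deduce the theorem from them. Lemma D.5 is proved in Section D.2, and the other three in Appendix E.

**Coordinates.** Split $\xi_i=(\tilde a_i,\Gamma_i)\in\mathbb R^3\times\mathbb R^{d-4}$. Write tokens as $z=(s,a,v)$, where the input tokens have
$$s=y_i,\qquad a=\tilde a_i/\sqrt{2\log N},\qquad v=\Gamma_i/\sqrt d .$$
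Put $u=a_1+a_2$, $w=a_1-a_2$ and $\tilde a=\sqrt{2\log N}\,a$. The *noise norm* of a point always refers to the unscaled coordinates $\xi$.

**Reachability.** Fix $N$ and $d$. A random configuration $Z'$ is *reachable* from $Z$ if $\Phi_k(Z)\to Z'$ in probability for some deterministic finite networks $\Phi_k$. Reachability is closed under limits in probability. It is transitive because networks are continuous.

The *hard layer* with score $S$ is the pointwise limit of the layers $\lambda S$ as $\lambda\to\infty$. In it, each token attends uniformly to its maximizing keys. We write $(S_1;S_2)$ for the hard layer that maximizes $S_1$ and breaks ties by $S_2$. This is a pointwise limit of hard layers. Hard layers, and convergent infinite sequences of them, thus give reachable configurations.

Fix $t=2^{-n}\le1/16$. Below, $\epsilon=o(1)$ is deterministic, and $d$ is large enough that $\epsilon$ is small in terms of $t$.

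**Definition D.1.** *A configuration is **regular** if it consists of the following tokens.*

1. *A nonempty set $O$ of **ordinary** tokens with $|s|=1$, $\|a\|\le\epsilon$ and $t/2\le\|v\|\le2$. Each has $|\langle v,v'\rangle|\le\epsilon$ with every other token.*
2. *Two **anchors** $A_\pm$, with norm at most $2$, $s=-1$, and $(u,w)$ within $\epsilon$ of $(1,\pm1)$. There is also a **probe** at its **home** $P_{1/5}$, where*
$$P_p=\tfrac{1+p}2A_++\tfrac{1-p}2A_- .$$
3. *Two mirror anchors and a mirror probe, whose negatives satisfy item 2.*

*Each of the six points in items 2 and 3 is occupied by one or more identical tokens.*

**Lemma D.2 (setup).** *There is an event of probability $1-o(1)$ on which $\max_{i,j}|\langle v_i,v_j\rangle-\mathbb 1_{i=j}|=o(1)$, and conditional on which a regular configuration is reachable from the input. Its ordinary tokens are unmoved input tokens. They include all tokens with $\|\tilde a_i\|_\infty\le(\log N)^{1/5}$.*

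A *move* replaces one ordinary token $z$ by $\frac12z+\frac12\sum_{z'}\pi_{z'}z'$, where $\pi$ is a probability vector on the ordinary tokens with the same $s$.

**Lemma D.3 (simulation).** *Let $\mathcal G=-\mathcal G$ be a Borel family of token sets. Start from a random regular configuration. Suppose a fixed number of moves, chosen measurably using any information, keep it regular and end with $O\in\mathcal G$. Then a regular configuration with $O\in\mathcal G$ almost surely is reachable. Its ordinary tokens have the same indices and the same values of $s$ as at the start.*

Fix $\alpha>0$ and $s_*\in(0,1)$. For signs $\sigma,\omega$, let $M_{\sigma,\omega}$ be the set of ordinary tokens with $s=\sigma$ and $\tilde a=(0,0,\omega\alpha)$. We call these tokens *carriers*, and define
$$Q_\omega=\tfrac{1+s_*}2\,\mathrm{mean}(M_{\omega,\omega})+\tfrac{1-s_*}2\,\mathrm{mean}(M_{-\omega,\omega}).$$
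The signal coordinate of $Q_\omega$ is $\omega s_*$.

**Lemma D.4 (collapse).** *Start from a random regular configuration whose four carrier groups are nonempty. One can reach a configuration in which each ordinary non-carrier that had $s=\omega$ is at $Q_\omega$.*

For $\kappa>0$ and $g\sim\mathcal N(0,1)$, set $m_\pm=\mathbb E(g\pm\kappa)_+$. Then $m_+-m_-=\kappa$, and we take $s_*=\kappa/(m_++m_-)$.

**Lemma D.5 (choice of moves).** *Let $\gamma>0$. Fix $\kappa>0$ and $\delta\in(0,1/20)$, and let $\alpha=\alpha_d\in(0,t]$. For a suitable constant $C=C(\kappa,\gamma)$, put*
$$B=\frac{s_*}{\kappa}\left(\sqrt{\frac{2(1+\kappa^2)}{(1-4\delta)\gamma}}-1\right)+\frac{Ct}{\sqrt\delta}.$$
*With probability $1-o(1)$, there are $4n\lfloor\delta N\rfloor$ moves from the configuration of Lemma D.2 that create four carrier groups of size $\lfloor\delta N\rfloor$, for which both $Q_\pm$ have noise norm at most $2\alpha+B_+$. These moves preserve regularity for some $\epsilon=o(1)$.*

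### D.1 Proof of the theorem

If $\gamma=0$, repeat the hard layer with score $ss'$. Every token converges to its class mean, whose gain is $(1+o_{\mathbb P}(1))\sqrt{N/2}$.

Let $\gamma>0$, and condition on the events of Lemmas D.2 and D.5. The conclusion of Lemma D.5 about the carriers is a Borel property of $O$ that is invariant under negation. Apply Lemma D.3 to this property, and then Lemma D.4. We reach a configuration in which all but $(4\delta+o(1))N$ tokens have gain at least
$$\frac{\sqrt d\,s_*}{2\alpha+B_+}.\tag{D.1}$$
The noise norm of $Q_\pm$ is at least $\alpha$, so the gain is continuous there. A finite network therefore achieves (D.1), up to a factor $1-o(1)$, with probability $1-o(1)$.

Now choose $\kappa$ as follows, then $\delta$ small, then $t$ small.

- If $\gamma<2$, take $\kappa^2=2/\gamma-1$. Then $2\alpha+B$ can be made arbitrarily close to $s_*\kappa$. Also $\sqrt d/\kappa\sim(2/N-1/d)^{-1/2}$.
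- If $\gamma=2$, use $\sqrt{1+\kappa^2}-1\le\kappa^2/2$. For any fixed $\kappa>0$, the bound (D.1) can be made to exceed $\sqrt d/\kappa$.
- If $\gamma>2$, take $1+\kappa^2<\gamma/2$, so that $B<0$. Choose $\alpha_d$ so small that (D.1) exceeds $2T_d$.

A diagonal argument lets $\delta$ and the error tolerances tend to zero, together with $\kappa$ when $\gamma=2$.

Finally, the input is exchangeable and the network is permutation equivariant. The failure probability of the query thus equals the expected fraction of failing tokens, which is $o(1)$. □

### D.2 Proof of Lemma D.5

About $0.159N$ tokens of each class have $\|\tilde a_i\|_\infty\le1$. From these choose, in index order, four disjoint groups of size $\lfloor\delta N\rfloor$, where group $(\sigma,\omega)$ has label $\sigma$. Let $I_\sigma$ consist of the other tokens that have label $\sigma$ and $\|\tilde a_i\|_\infty\le(\log N)^{1/5}$. Then $|I_\sigma|\sim N'/2$ in probability, where $N'=(1-4\delta)N$.

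A *plan* assigns to each token $i$ of group $(\sigma,\omega)$ a probability vector $\pi_i$ on $I_\sigma$ such that
$$\|\pi_i\|_2\le N^{-1/4},\qquad t\tilde a_i+(1-t)\sum_j\pi_{ij}\tilde a_j=(0,0,\omega\alpha).\tag{D.2}$$
Then $n$ moves take token $i$ to the carrier $t\mathbf x_i+(1-t)\mathbf X\pi_i$. These moves preserve regularity: the $v_j$ are nearly orthonormal, $\|\pi_i\|_2=o(1)$, and each moved token keeps weight at least $t$ on its own input.

We have $Q_\omega=\mathbf X\beta$, where $\beta$ ranges over a compact convex set $\mathcal B_\omega$ determined by $(y,\tilde a)$. This set is independent of $\Gamma=[\Gamma_1,\dots,\Gamma_N]$. The noise norm of $Q_\omega$ is at most $\alpha+\|\Gamma\beta\|$. The two values of $\omega$ use different carriers, so we can minimize $\|\Gamma\beta\|$ for each separately. Taking the minimizing plan of least norm makes the choice measurable. By symmetry, consider $\omega=+$.

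To apply Lemma F.1, we construct a trial plan from its auxiliary Gaussian vector $\mathbf g\in\mathbb R^N$. Let $\pi^\sigma$ be the probability vector on $I_\sigma$ proportional to $(g_j+\kappa\sigma)_+$. Its mean of $\tilde a$ is $o_{\mathbb P}(1)$, by the sign symmetry of the coordinates of $\tilde a_j$.

Next split $I_\sigma$ according to the eight orthants of $\tilde a$. With probability $1-o(1)$, every part has $\Theta(N)$ tokens, and every coordinate of its mean has absolute value at least $1/2$. Mixtures $\pi'$ of the eight uniform distributions then realize every mean in $[-\frac12,\frac12]^3$, with $\|\pi'\|_2=O(N^{-1/2})$. We can therefore satisfy (D.2) with $\pi_i=(1-10t)\pi^\sigma+10t\pi_i'$.

The resulting $\beta$ lies within $O(t/\sqrt{\delta N})+o_{\mathbb P}(N^{-1/2})$ of the vector
$$\beta^0_j=\frac{2s_*}{\kappa N'}(g_j+\kappa y_j)_+\,\mathbb 1\{j\in I_+\cup I_-\}.$$
For a uniform sign $y$, we have $\mathbb E(g+\kappa y)_+^2=(1+\kappa^2)/2$ and $\mathbb E\,g(g+\kappa y)_+=1/2$. Hence, in probability,
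$$\sqrt d\,\|\beta^0\|\to\frac{s_*}\kappa\sqrt{\frac{2(1+\kappa^2)}{(1-4\delta)\gamma}},\qquad\langle\mathbf g,\beta^0\rangle\to\frac{s_*}\kappa .$$
With probability $1-o(1)$, the set $\mathcal B_+$ is therefore nonempty and the auxiliary minimum in Lemma F.1 is at most $B_+$. Apply that lemma conditionally on $(y,\tilde a)$, with threshold $\alpha+B_+$. □

## E Proofs of Lemmas D.2–D.4

Let $\mathcal U$ be the set of configurations obtained from regular ones by shifting each ordinary token and each anchor by at most $\epsilon$, keeping the probes at home. Let $\mathcal K\subset\mathcal U$ consist of those whose anchors have $|s|=1$. Both sets are compact. Constants $c>0$ and implicit constants may depend on $t$.

We describe only the probe of item 2 in Definition D.1. The mirror probe simultaneously does in $Z$ what this probe would do in $-Z$.

### E.1 Steering the probe and reading the context

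For $|\tau|<1$ and a linear form $\theta$ of bounded norm, define the *control score*
$$S_{\tau,\theta}(z,z')=\sqrt\epsilon\,\langle v,v'\rangle+u\big(u'+\theta(z')\big)+100\,(w-\tau u)\,w' .$$
For an ordinary query this equals $\sqrt\epsilon\langle v,v'\rangle+O(\epsilon)$. Its own score thus exceeds that of every anchor and every other ordinary token by more than $2\Delta$, where
$$\Delta=\sqrt\epsilon\,t^2/10 .$$
A probe will be a convex combination of ordinary tokens and its own anchors, with weight at least $c$ on each of those anchors. Ordinary tokens therefore stay fixed in every hard control layer.

We describe a probe by $(u,w)$ and call $q=w/u$ its *slope*. We omit errors $O(\epsilon)$ in $(u,w)$, which do not accumulate under convex combinations.

**Steering.** Apply the hard layer $S_{\tau,0}$ with $|\tau|\le1-c$. For a query with $u\ge c$, the score divided by $u$ is $u'+100(q-\tau)w'+O(\sqrt\epsilon)$. If $|q-\tau|\ge c$, the query attends to $A_{\operatorname{sgn}(q-\tau)}$ with a constant margin. So the anchors stay fixed, and the probe steps to $\frac12(u+1,w\pm1)$.

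A cycle of four steps with directions $(\sigma_1,\sigma_2,-,+)$ acts by
$$(u,w)\mapsto\tfrac1{16}(u+15,\,w+k),\qquad k=\sigma_1+2\sigma_2+4 .$$
We use three types of cycle.

| Type | $(\sigma_1,\sigma_2)$ | $k$ | Limit under repetition |
|---|---|---|---|
| low | $(-,-)$ | 1 | $P_{1/15}$ |
| home | $(+,-)$ | 3 | $P_{1/5}$ |
| high | $(+,+)$ | 7 | $P_{7/15}$ |

After one cycle, $u\ge15/16$ and $q\in(\frac{k-1}{16},\frac{k+1}{16})$. Further cycles of the same type move $q$ monotonically toward $k/15$. The fixed thresholds $\tau=1/8,\,2/3,\,0.99,\,-0.99$ then make the probe repeat its type forever, with margins bounded below. For the second threshold, note that after the first step the home slope is below $0.64$ and the high slope is above $0.68$.

Using thresholds close to $\pm1$ instead, we can force the home cycle from any position that occurs. We call its repetition a *reset*.

**Tests.** A *test* consists of $p\in\{1/5,3/5\}$, a sign $\sigma$, and a bilinear form $S$ at operator distance less than $\epsilon$ from some $S_{p,\theta}$ with
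$$\theta(z')=\tfrac\sigma2w'+b_0(s'+u')+\langle b,v'\rangle,\qquad|b_0|\le2,\quad\|b\|\le\tfrac1{10}.$$
Its value on a configuration is
$$D(Z)=\max_{z\in O}S(P_p,\,z-A_\sigma).$$
The outcome is a *hit* if $D(Z)>0$, and a *miss* otherwise.

**Lemma E.1.** *Take a finite list of tests with prescribed outcomes. There is a fixed procedure, made of hard layers and their limits, that on $\mathcal U$ moves only the probes. It leaves the probe at home if all outcomes are as prescribed, and at $P_{1/15}$ or $P_{7/15}$ otherwise.*

*Proof.* We process one test, starting from any of these three positions. If $p=3/5$, first steer with $\tau=1/8$, which gives slopes $-7/15,\,3/5,\,11/15$. For either $p$, a probe that was at home is now at $P_p$. The other two positions have $|q-p|\ge2/15$.

Apply the hard layer $(S;uu')$. Up to $O(\sqrt\epsilon)$, the query $P_p$ gives the following scores:

- between $1.3$ and $1.7$ to $A_\sigma$;
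- at most $0.7$ to each of the other three anchors;
- $b_0s'+\langle b,v'\rangle$ to an ordinary token.

On a hit, the probe therefore attends to ordinary tokens and moves to $(\frac12,\frac p2)$. On a miss it moves to $(1,\frac{p+\sigma}2)$. For the anchors and the other two probe positions, $100|q-p|>13$, so they attend to $A_{\operatorname{sgn}(q-p)}$.

The four possible positions have distinct slopes, and hit and miss are the middle two. A common step toward $A_+$ preserves their order, since
$$\frac{p+1}4<\frac{p+2}3<\frac{p+3}4 .$$
A step toward $A_-$ gives a negative slope. Steer once with a threshold just below the slope of the prescribed outcome, and once with a threshold just above its new slope. Then use thresholds $0.99$ and $-0.99$. The prescribed outcome has made a home cycle, and every other position has made a low or high cycle. Repeat the cycles and pass to the limit. □

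**Lemma E.2.** *If $Z,Z'\in\mathcal K$ satisfy $D(Z)D(Z')\ge0$ for every test, then $O=O'$.*

*Proof.* Fix $z\in O$, $p$ and $\sigma$, and take $b=v/(10\|v\|)$. There is a $b_0$ with the sign of $s$, and with $1<|b_0|<2$, such that $S_{p,\theta}(P_p,z-A_\sigma)=0$. For forms $S$ near this one, $z$ is the unique best ordinary key. So $D(Z)$ is locally the nonzero linear function $S\mapsto S(P_p,z-A_\sigma)$.

By continuity, $D(Z')$ vanishes on an open piece of the kernel of this function. It is a maximum of finitely many linear functions, so one of them vanishes on the whole kernel. For some $z'\in O'$ and $\varrho\ne0$, we get
$$P_p'\otimes(z'-A'_\sigma)=\varrho\,P_p\otimes(z-A_\sigma).$$
Both $P_p$ and $P'_p$ have $s=-1$, so they are equal. The two values of $p$ then give $A'_\pm=A_\pm$.

Thus $z'$ lies on the line through $z$ and $A_\sigma$. Comparing $u$-coordinates gives $\varrho=1+O(\epsilon)$, so $\|z'-z\|=O(\epsilon)$. Distinct ordinary tokens are at least $t/2$ apart, so both signs $\sigma$ give the same $z'$. The two lines meet only at $z$. Hence $O\subset O'$, and the reverse inclusion follows by symmetry. □

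### E.2 Proof of Lemma D.2

Let $\eta_m=(\log N)^{-2^{-m-1}}$ and $\psi_m(z)=a_m-s$. Gaussian tail bounds and $\log N=o(d)$ show that, with probability $1-o(1)$ and uniformly in $i,j$,
$$\|a_i\|\le1+o(1),\qquad\langle v_i,v_j\rangle=\mathbb 1_{i=j}+o(1).$$
Call the input token maximizing $\pm\psi_m$ a *leader*. With probability $1-o(1)$ it has $\pm\psi_m=2+o(1)$. Its other two coordinates of $a$ are $o(\eta_1)$ with probability $1-o(1)$, since they are independent of $\psi_m$. We work on these events.

Any point of the input's convex hull with $\pm\psi_m\ge2-o(1)$ has $(s,a)=\pm(-1,e_m)+o(1)$, where $e_m$ is the unit vector of the coordinate $a_m$.

*Step 1: forming six clusters.* For $m=1,2,3$ in turn, use hard layers with score
$$\eta\langle v,v'\rangle+\sum_{r\le m}a_r\psi_r(z').$$
Apply one with $\eta=\eta_m$, and then $\lceil\log N\rceil$ with $\eta=\eta_{m+1}$. Each leader uniquely maximizes its own score over the input's hull, so it never moves.

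We claim that after stage $m$ each token is of one of two kinds:

- It is *waiting*: it has not moved, and $|a_r|\le2\eta_r$ for all $r\le m$.
- It belongs to a cluster $C_r^\pm$ with $r\le m$, on which $\pm\psi_r\ge2-o(1)$. It is a convex combination of input tokens that are not waiting.

Assume this after stage $m-1$. Throughout stage $m$, a member of an earlier cluster $C_r^\pm$ has score $\pm\psi_r(z')+o(1)$. Tokens outside that cluster have $\pm\psi_r\le1+o(1)$, so the member attends within its cluster.

In the first layer, a waiting token has score $\eta_m\mathbb 1_{z'=z}+a_m\psi_m(z')+o(\eta_m)$. It can move only if $|a_m|\ge\eta_m/5$. If it moves, at least half of its attention goes to keys with $\operatorname{sgn}(a_m)\psi_m\ge2-o(1)$, and afterward $|a_m|\ge1/5$. If it stays, comparison with the leader gives either $|a_m|\le2\eta_m$ or $|a_m|\ge1/5$.

In the remaining layers, the waiting tokens with $|a_m|\le2\eta_m$ stay fixed, because $\eta_m=o(\eta_{m+1})$. Those with $|a_m|\ge1/5$ have score $a_m\psi_m(z')+O(\eta_{m+1})$. They attend only to tokens of this same kind, and only to those with $\operatorname{sgn}(a_m)\psi_m\ge2-o(1)$. They therefore form $C_m^\pm$, which proves the claim.

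A token with $\|\tilde a\|_\infty\le(\log N)^{1/5}$ has $\|a\|=o(\eta_1)$ and waits throughout. The waiting tokens will be the ordinary ones. Choose $\epsilon=o(1)$ to dominate all the errors so far.

*Step 2: contracting each cluster.* For $b\in\mathbb R^d$ with $\|b\|\le1/10$, use the hard layer
$$\big(ss';\ \sqrt\epsilon\langle v,v'\rangle+\langle a,a'\rangle+(a_1+a_2+a_3)\langle b,z'\rangle\big).$$
Waiting tokens stay fixed. Members of $C_m^\pm$ attend to the subset $C^\circ$ of their cluster on which $|s|=1$. This subset contains the leader, so it is nonempty.

Let $\ell$ be the diameter of $C^\circ$. The selected keys maximize $\pm\langle e_m+b,\cdot\rangle$ on $C^\circ$ up to $O(\sqrt\epsilon\,\ell)$. Each layer thus halves the width of $C^\circ$ in direction $e_m+b$, up to this error. After $\lceil\log_2(1/\epsilon)\rceil$ repetitions, that width is $O(\sqrt\epsilon\,\ell)$.

Do this for $b=0$ and for each $b$ in a finite $1/20$-net of the sphere of radius $1/10$. Widths never increase, so the diameter falls to $O(\sqrt\epsilon\,\ell)\le\ell/2$. Repeating this sweep contracts $C^\circ$, and hence the whole cluster, to one point with $s=\mp1$.

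*Step 3: placing the probe.* Take the points $C_1^+,C_2^+$ as $A_+,A_-$. Apply the hard layers with scores
$$\sqrt\epsilon\langle v,v'\rangle+(a_1+a_3)a_1'+a_2a_2',\qquad\sqrt\epsilon\langle v,v'\rangle+a_1a_1'+(a_2+2a_3)a_2' .$$
Only $C_3^\pm$ move, and $C_3^+$ arrives at $(u,w)=(3/4,-1/4)$. Its starting point had $(u,w)=O(\epsilon)$ and was nearly orthogonal to all ordinary tokens, so the steering estimates apply. A reset now gives a regular configuration. □

### E.3 Writing attention biases

Give each token a *penalty* $F_j\ge0$. A *penalized layer* has a score $S$ and a parameter $\nu>0$. Each token attends only to tokens with the same $s$, using the logits $S(z_i,z_j)-\nu F_j$. Positions and penalties are updated by the same averaging rule.

**Lemma E.3.** *Start from a random regular configuration. Give each ordinary token $z$ the penalty $F(O,z)$, where $F\ge0$ is measurable and $F(-O,-z)=F(O,z)$. Give all other tokens penalty zero. Then the outcome of any fixed finite sequence of penalized layers is reachable.*

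*Proof.* The outcome is continuous in the penalties. By the theorems of Lusin and Tietze, followed by symmetrization, we may assume that $F$ is continuous on the pairs $(O,z)$ arising in $\mathcal U$. Here sets carry the Hausdorff distance.

Fix a small $\eta>0$. We will store the penalties in $\phi(z)=1-|s|$, aiming for $\phi\approx\eta F$. From now on $N,d,\epsilon$ are fixed, and constants may depend on them.

*Step 1: finitely many lists.* Let $Z\in\mathcal K$. By Lemma E.2, the open sets $\{Z':D(Z)D(Z')<0\}$ cover the compact set of $Z'\in\mathcal K$ with $\mathrm{dist}(O,O')\ge\eta^2$. A finite subcover gives a list of tests, for which we prescribe the outcomes on $Z$. All configurations near $Z$ pass this list.

A second use of compactness gives finitely many lists, reference sets $O_j$, and a radius $\rho>0$, such that within $\mathcal U$:

(a) a configuration within $\rho$ of $\mathcal K$ that passes list $j$ has $\mathrm{dist}(O,O_j)<\eta^2$;

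(b) for every $Z\in\mathcal K$, some one list is passed by all configurations within $\rho$ of $Z$.

*Step 2: one conditional pull.* Fix $j$ and $\hat z\in O_j$ with $s>0$. Run list $j$ by Lemma E.1. Then apply $r$ hard layers $S_{1/5,\theta}$, where
$$r=\lceil\log_2(50/t^2)\rceil,\qquad\theta(z')=2(s'+u')+\frac{\langle\hat v,v'\rangle}{10\|\hat v\|}.$$
The anchors stay fixed. If the list failed, the probe only walks toward an anchor.

If the list passed, let $z$ be the ordinary token near $\hat z$ given by (a). The probe has slope $1/5$. Up to $O(\sqrt\epsilon)$, its scores divided by $u$ are $2+\|v\|/10$ for $z$, at most $2$ for other ordinary tokens, and at most $1.2$ for anchors. So it steps toward $z$, keeps its slope, and ends at $(1-2^{-r})z+2^{-r}P_{1/5}$.

Now apply the softmax layer $\lambda S_{0,0}$, followed by a reset. If the list passed, then for the query $z$ the probe's score falls short of the maximum by
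$$2^{-r}\big(\sqrt\epsilon\|v\|^2+O(\epsilon)\big)\in[c\Delta,\Delta].$$
Apart from this pair and its mirror counterpart, every non-maximizing key of every query falls short by at least $2\Delta$. The effect is therefore
$$z\mapsto z+\zeta(P_{1/5}-z),\qquad C^{-1}e^{-\lambda\Delta}\le\zeta\le Ce^{-c\lambda\Delta},$$
if the list passed, and no pull otherwise. In addition, ordinary tokens and anchors move by $O(e^{-2\lambda\Delta})$. The steering margins absorb these errors during the reset. The mirror probe acts in the same way on tokens with $s<0$.

*Step 3: feedback.* A *round* performs Step 2 for every $j$ and every $\hat z\in O_j$ with $s>0$ and $\phi(\hat z)<\eta F(O_j,\hat z)$. The number of these steps does not depend on $\lambda$. Run $\lceil e^{3\lambda\Delta/2}\rceil$ rounds.

As $\lambda\to\infty$, both the total of the additional errors and the displacement within any one round tend to zero. By (a), a token is pulled only while $\phi\le\eta\max F+\eta^2$. Its total displacement is thus $O(\eta)$. By induction, for small $\eta$ and large $\lambda$, the configuration stays in $\mathcal U$ and close enough to $\mathcal K$ for (a) and (b) to apply.

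Let $F_i$ be the desired penalty of token $i$. Below, $o(1)$ refers to $\eta\to0$, with $\lambda$ chosen large in terms of $\eta$. By uniform continuity of $F$, token $i$ is pulled only while $\phi\le\eta(F_i+o(1))$. By (b), it is pulled in every round throughout which $\phi<\eta(F_i-o(1))$. This cannot hold in all rounds, since the pulls would then total at least $e^{\lambda\Delta/2}/C$. Pulls only increase $\phi$, so every token ends with
$$\phi(z_i)=\eta\,(F_i+o(1)).$$

*Step 4: reading the penalties.* Replace each penalized layer by the layer with score $S+(\nu/\eta)ss'$. Attention between opposite signs of $s$ is $O(e^{-\nu/\eta})$. For equal signs, the added term is $-\nu\phi(z')/\eta+O(\eta)$ plus a term that depends only on the query. Within each sign, $\phi$ is affine, so it is averaged just as the penalties are. Letting $\eta\to0$ proves the lemma. □

### E.4 Proof of Lemma D.3

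First consider one move $(z,\pi)$ that is a measurable function of $O$ and commutes with negation. Let $S=S_{0,0}+\epsilon^{3/4}su'$. Give the ordinary tokens $z'$ in the class of $z$ the penalties
$$F(O,z')=\lambda\big(S(z,z')+\epsilon\big)-\log(\pi_{z'}+1/\lambda),$$
and give all other tokens penalty zero. For ordinary $z'\ne z$ we have $S(z,z')=O(\epsilon^{3/2})$, so the penalties are nonnegative for large $\lambda$. Apply the penalized layer with score $\lambda S$ and $\nu=1$, and let $\lambda\to\infty$.

- The query $z$ has logits $-\lambda\epsilon+\log(\pi_{z'}+1/\lambda)$ on the ordinary tokens of its class. The anchors and probe of that class have $su'=-1+O(\epsilon)$, so their logits are $-\lambda(\epsilon^{3/4}+O(\epsilon))$. The attention of $z$ tends to $\pi$.
- Any other ordinary query has own logit at least $2\lambda\Delta-\log\lambda$. Its other logits are at most $O(\lambda\epsilon)$, so it stays fixed in the limit.
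- The anchors stay fixed, and the probes make one steering step.

After a reset, exactly the desired move has been made. It is reachable by Lemma E.3.

It remains to remove the dependence on information other than the current $O$. Near-orthogonality gives $O\ne-O$. Choose measurably one representative of each pair $\{O,-O\}$, and express moves relative to it.

At step $k$, use an independent random seed to draw a move from the conditional law of the given $k$-th move, given the current pair. By induction, the pair has the same law at each step as under the given moves. So the conditions on $O$ hold almost surely, and the bounds on inner products with anchors and probes persist by convexity.

By Fubini's theorem, we can fix the seeds so that this remains true. Every move is then of the kind treated above. □

### E.5 Proof of Lemma D.4

Give penalty $1$ to the ordinary non-carriers and penalty $0$ to all other tokens. Put $f=\tilde a_3/\alpha$, so that $f=\omega$ on $M_{\sigma,\omega}$. By Lemma E.3 and closure under limits, we may use hard penalized layers with three criteria. They first minimize the penalty, then maximize $su'$, and then maximize a third score.

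The first two criteria always select exactly the carriers of the query's class. Indeed, carriers keep penalty $0$ and $u=0$. After any finite number of these layers, the other ordinary tokens still have positive penalty, and the anchors and probes still have $su<0$.

First take $\langle v,v'\rangle+\sqrt\epsilon\,sf'$ as the third score. Carriers attend to themselves. Every other token attends to $M_{s,s}$, because its inner products with $M_{s,-s}$ remain at most $\epsilon$, while those with $M_{s,s}$ remain at least $-\epsilon$. After a deterministic number of layers, all non-carriers have $sf>0$.

Next take $ff'$ as the third score, and repeat. Each carrier group attends uniformly to itself and converges to its mean. Every other token converges to the mean of $M_{s,s}$.

Four points remain, with $(s,f)=(\pm1,\pm1)$. Apply the unpenalized hard layers $(ff';\pm fs')$. Of the two points with $f=\omega$, one stays and the other moves to their midpoint. The chosen sign decides whether the point with larger or smaller $\omega s$ stays. Choose the signs to bisect the interval $[-1,1]$ toward $s_*$. Both points then converge to $Q_\omega$, simultaneously for the two values of $\omega$. □

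## F Auxiliary Lemmas

We use the following case of the convex Gaussian min-max theorem, which builds on work of Gordon and Stojnic. It follows from Thrampoulidis et al. (2014, Theorem II.1 and inequality (21)) by writing $\|\Gamma\beta\|=\max_{\|x\|\le1}x^\top\Gamma\beta$.

**Lemma F.1.** *Let $\mathcal B\subset\mathbb R^N$ be deterministic, nonempty, compact and convex. Let $\Gamma\in\mathbb R^{k\times N}$, $\mathbf g\in\mathbb R^N$ and $\mathbf g'\in\mathbb R^k$ have independent standard Gaussian entries. For every $c>0$,*
$$\mathbb P\Big(\min_{\beta\in\mathcal B}\|\Gamma\beta\|>c\Big)\le2\,\mathbb P\Big(\min_{\beta\in\mathcal B}\big(\|\mathbf g'\|\,\|\beta\|-\langle\mathbf g,\beta\rangle\big)_+\ge c\Big).$$
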